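# Sharp Relative Convergence Rates of a Minimax Algorithm for the One-Dimensional $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Zhou proved point-to-set convergence of their minimax algorithm in Banach spaces and stated that its function values always converge faster than its gradients. We determine how far this is true for the Dirichlet problem $\Delta_pu+a(x)|u|^{r-2}u=0$ on an interval, where $r>p$, $r\ge2$ and $a$ is positive and analytic. If $p\le p_0=(3+\sqrt5)/2$, then under their hypotheses the statement is true and the whole sequence converges. If $p>p_0$, the largest exponent $\beta$ for which $|J-J(u_*)|\le C\|\nabla J\|^\beta$ holds near every nontrivial critical point $u_*$, for every such weight, is $p^2/((p-1)(2p-1))<1$. For each $p>p_0$ we construct a polynomial weight and a pseudo-gradient flow for which the gradients converge faster than the values and the iterates oscillate between two isolated ground states. If the steps are restricted to $O(\|\nabla J\|^{1/(p-1)})$, the lower bound on the values holds along a subsequence for every choice of pseudo-gradients, from an open set of initial guesses.

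## 1 Introduction

Let $B$ be a Banach space and let $J\in C^1(B,\mathbb R)$ have gradient $\nabla J\in B^*$. The local minimax method computes saddle points of $J$ by descent on a manifold of points that are stationary in finitely many directions. Li-Zhou [7] introduced it in Hilbert spaces, where, under standard hypotheses, the whole sequence converges once a subsequence converges to an isolated critical point [8, 13]. Yao-Zhou [11] carried the method to Banach spaces by means of projected pseudo-gradients (PPG). In [12] they proved subsequence and point-to-set convergence without fixing a technique for choosing the PPG. Under a Lipschitz condition they also obtained

$$\|\nabla J(u_k)\|\le C\,(J(u_k)-c)^{1/2},\tag{1.1}$$

where $c$ is the limiting critical value, and took this to explain why function values always converge faster than gradients.

However, (1.1) bounds the error in the values from below. To conclude that this error is of higher order than the gradient, one needs

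$$J(u_k)-c\le C\,\|\nabla J(u_k)\|^{\beta}\tag{1.2}$$

with $\beta>1$. This is a Łojasiewicz–Simon inequality [10], and by the argument of Absil-Mahony-Andrews [1] it also leads to convergence of the whole sequence. The abstract results for analytic functionals [4, 5] (see [2] for optimal exponents) rest on a Fredholm Hessian. Such a Hessian is not available for the $p$-Laplacian in $W_0^{1,p}$ when $p\neq2$.

In this paper we find the best exponent in (1.2) for the weighted power nonlinearity in one dimension, a basic case of the application in [12, Section 4]. Put

$$q=\frac p{p-1},\qquad \gamma=\min\Big\{1,\frac{q^2}{q+1}\Big\},\qquad p_0=\frac{3+\sqrt5}2 .$$

Then $\gamma<1$ exactly when $p>p_0$. We prove that every positive analytic weight admits some exponent $\beta>\gamma$, and that for $p>p_0$ no fixed $\beta>\gamma$ serves all positive polynomial weights. For instance, when $p=4$ and $r=6$, the functional is a polynomial satisfying the Palais-Smale (PS) condition, and the best exponent is $16/21$.

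The threshold arises as follows. Near its maximum a solution behaves like $h-C|x-\xi|^q$, and the derivative of this profile in $\xi$ belongs to $W^{1,p}$ only for $p<p_0$. For $p>p_0$, a small displacement of the maximum is a comparatively large displacement in $B$. If it also changes $J$ very little, the gradient can be smaller than the error in $J$.

Section 2 contains the algorithm and a comparison lemma. Section 3 proves the upper bound, Theorem 3.1, and full convergence for $p\le p_0$. In Section 4 we construct ground states of arbitrarily high degeneracy. Earlier constructions of a related kind are the non-even ground states of Kajikiya [6] and the coefficient perturbations of Binding-Rynne [3]. Section 5 proves the lower bounds, Theorems 5.1 and 5.2. Our results concern the PPG directions of Cases 1 and 2 in [12]. The modified stepsize rule of Case 3 there is not considered.

## 2 A Minimax Method and a Model Problem

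Let $\Omega=(-1,1)$, $1<p<\infty$, and $B=W_0^{1,p}(\Omega)$ with $\|u\|=\|u'\|_{L^p}$. Fix $r>p$ with $r\ge2$. A *weight* is a positive smooth function $a$ on a neighborhood of $\bar\Omega$. Write $\phi_s(t)=|t|^{s-2}t$ and

$$J_I(u)=\int_I\Big(\frac{|u'|^p}p-\frac{a|u|^r}r\Big)dx,\qquad J=J_\Omega .$$

It is standard that $J\in C^1(B,\mathbb R)$ satisfies the PS condition, and that $\nabla J$ is Lipschitz on bounded sets if $p\ge2$. The unit sphere of a subspace $A$ is denoted by $S_A$.

### 2.1 A Minimax Algorithm

Let $B=L\oplus L'$ with $L$ finite-dimensional and $L'$ closed. Let $\mathcal P$ be an $L$-$\perp$ selection, i.e., for $v\in S_{L'}$ the point $\mathcal P(v)$ lies in $L+\mathbb Rv$ and $\nabla J(\mathcal P(v))$ vanishes on this subspace. Given $\lambda,\theta\in(0,1)$ and $v_1\in S_{L'}$, the algorithm of [12] repeats the following steps.

**Step 1:** Compute $u_k=\mathcal P(v_k)\in t_kv_k+L$, where $t_k>0$. Stop if $\nabla J(u_k)=0$.

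**Step 2:** Choose a PPG, i.e., $G_k\in L'$ with $\|G_k\|\le1$ and $\langle\nabla J(u_k),G_k\rangle\ge\theta\|\nabla J(u_k)\|$.

**Step 3:** Put $v_k(s)=(v_k-sG_k)/\|v_k-sG_k\|$ and $v_{k+1}=v_k(s_k)$. Here $s_k$ is the largest $s=\lambda2^{-j}$, $j\in\mathbb N$, such that $2^j>\|G_k\|$ and

$$J(\mathcal P(v_k(s)))-J(u_k)<-\tfrac14\theta t_ks\|\nabla J(u_k)\| .\tag{2.1}$$

An infinite sequence $\{u_k\}$ produced in this way is called a *run*. Since $\|v_{k+1}-v_k\|\le2s_k$, every run satisfies

$$J(u_k)-J(u_{k+1})\ge\tfrac18\theta t_k\|\nabla J(u_k)\|\,\|v_{k+1}-v_k\| .\tag{2.2}$$

For $L=\{0\}$ we have $\mathcal P(v)=(\int a|v|^r)^{-1/(r-p)}v$. Put $\mathcal N=\mathcal P(S_B)$ and, from now on, $c=\min_{\mathcal N}J$. The minimizers are critical points and are called *ground states*. They correspond to the maximizers of $\int a|v|^r$ on $S_B$. The compact embedding $B\subset C(\bar\Omega)$ and uniform convexity give the following property.

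**(C)** Every minimizing sequence in $\mathcal N$ has a subsequence converging in $B$ to a ground state for $a$. So does every sequence of ground states for weights $a_n\to a$ in $L^1$.

### 2.2 Shooting and Comparison

Critical points are the solutions, with $U(\pm1)=0$, of

$$U'=\phi_q(\Sigma),\qquad\Sigma'=-a\phi_r(U).\tag{2.3}$$

LEMMA 2.1. *A nontrivial solution of (2.3) never meets $(0,0)$, the zeros of $U$ and $\Sigma$ are simple, and initial value problems are uniquely solvable. The map from the data $(x,\Sigma)$ at a zero of $U$ to the data $(x,U)$ at an adjacent zero of $\Sigma$ is a local diffeomorphism. It is analytic if $a$ is, and it depends continuously on $a$ in the $C^\infty$ topologies.*

*Proof.* The function $E=|\Sigma|^q/q+a|U|^r/r$ satisfies $|E'|\le CE$, which gives the first two statements. Where $U\ne0$, take $\Sigma$ as the independent variable:

$$\frac{dx}{d\Sigma}=-\frac1{a(x)\phi_r(U)},\qquad\frac{dU}{d\Sigma}=-\frac{\phi_q(\Sigma)}{a(x)\phi_r(U)} .$$

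Where $\Sigma\neq0$, take $U$ instead. In both systems the right side is continuous in the independent variable and smooth in the unknowns, and analytic in them if $a$ is analytic. The rest follows from the standard theorems on dependence on data. ∎

In particular, a ground state $u$ has no zero in $\Omega$, because $|u|$ is also a ground state.

For $u\in B$, let $\sigma$ be the primitive of $-a\phi_r(u)$ for which $e=\phi_p(u')-\sigma$ has mean zero. Then

$$u'=\phi_q(\sigma+e),\qquad\sigma'=-a\phi_r(u).\tag{2.4}$$

Since $\langle\nabla J(u),\varphi\rangle=\int e\varphi'$, we have $\|e\|_{L^q}\le2\|\nabla J(u)\|$. The number

$$\kappa(u):=\sigma(-1)=\frac12\int_\Omega\big(\phi_p(u')+(1-x)a\phi_r(u)\big)dx$$

is continuous in $u$, and Lipschitz on bounded sets if $p\ge2$.

LEMMA 2.2. *Let $(U,\Sigma)$ solve (2.3) and $(u,\sigma)$ solve (2.4) on a bounded interval $I$, with*

$$K^{-1}\le|U|+|\Sigma|\le K,\qquad |u|+|\sigma|\le K,\qquad \epsilon:=\|e\|_{L^q}\le1 .$$

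*Let $d$ be the value of $|u-U|+|\sigma-\Sigma|$ at some point of $\bar I$, and let $0<\gamma'<\gamma$. Then*

*(a) $\|u-U\|_\infty+\|\sigma-\Sigma\|_\infty\le C(d+\epsilon^{\gamma'})$;*

*(b) $\big|J_I(u)-J_I(U)-[\Sigma(u-U)]_{\partial I}\big|\le C(d^2+\epsilon^{\min\{q,2\}})$;*

*(c) $\|u'-U'\|_{L^p}^p\le C(d^2+\epsilon^q)$ if $p\ge2$.*

*If a term $g\in L^1$ is added to the first equation of (2.4), then (a) holds with $d+\|g\|_{L^1}$ in place of $d$. The constant depends only on $p,r,\gamma',K,|I|$ and positive upper and lower bounds for $a$.*

*Proof.* Put $z=e+\sigma-\Sigma=\phi_p(u')-\phi_p(U')$.

First let $q<2$. Since $2\gamma>q$, we may assume $\gamma'\ge q/2>q-1$. We have $|u'-U'|\le C\min\{|z|^{q-1},|\Sigma|^{q-2}|z|\}$, and hence

$$|u'-U'|\le C|e|^{\gamma'}|\Sigma|^{q-1-\gamma'}+C|\Sigma|^{q-2}|\sigma-\Sigma| .$$

The function $|\Sigma'|$ is bounded, and it is bounded away from zero where $|\Sigma|\le1/(2K)$. Thus $\int_I|\Sigma|^{-s}\le C_s$ for $0\le s<1$. By Hölder's inequality, the first term on the right has integral at most $C\epsilon^{\gamma'}$ provided that

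$$\frac{(\gamma'+1-q)\,q}{q-\gamma'}<1,\qquad\text{i.e.,}\qquad\gamma'<\frac{q^2}{q+1}.$$

Also $|\Sigma|^{q-2}\in L^1$ and $|\sigma'-\Sigma'|\le C|u-U|$. Gronwall's inequality gives (a), with or without $g$. Moreover,

$$z(u'-U')\le C|e|^q+C|\Sigma|^{q-2}|\sigma-\Sigma|^2 .$$

Since $2\gamma'\ge q$, it follows that

$$\|u-U\|_\infty^2+\int_Iz(u'-U')\le C(d^2+\epsilon^{\min\{q,2\}}).\tag{2.5}$$

If $q\ge2$, then $|u'-U'|\le C(|e|+|e|^{q-1}+|\sigma-\Sigma|)$. This gives (a) with exponent $1$, and then (2.5).

By (2.3), the expression inside the absolute value in (b) equals

$$\int_I\Big(\frac{|u'|^p-|U'|^p}p-\phi_p(U')(u'-U')\Big)-\int_Ia\Big(\frac{|u|^r-|U|^r}r-\phi_r(U)(u-U)\Big).$$

The first integrand lies between $0$ and $z(u'-U')$ by convexity, and the second is $O(|u-U|^2)$. Finally, $|u'-U'|^p\le Cz(u'-U')$ when $p\ge2$. So (b) and (c) follow from (2.5). ∎

A solution of (2.3) has *peak* $(\xi,h)$ if $\Sigma(\xi)=0$ and $U(\xi)=h>0$. Let $x_-(\xi,h)<\xi<x_+(\xi,h)$ be the adjacent zeros of $U$. Suppose that smooth functions $h_\pm(\xi)$ satisfy $x_\pm(\xi,h_\pm(\xi))=\pm1$ for $\xi$ in an interval. Let $W_\xi$ be the solution with peak $(\xi,h_-(\xi))$ on $(-1,\xi)$ and the solution with peak $(\xi,h_+(\xi))$ on $(\xi,1)$. Its jump and its energy are

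$$D(\xi)=h_+(\xi)-h_-(\xi),\qquad R(\xi)=J_{(-1,\xi)}(W_\xi)+J_{(\xi,1)}(W_\xi).$$

The function $W_\xi$ is a critical point if and only if $D(\xi)=0$.

For $\xi'>\xi$, Lemma 2.2(b) shows that $J_{(-1,\xi)}(W_{\xi'})-J_{(-1,\xi)}(W_\xi)=O(|\xi'-\xi|^2)$, since the boundary terms vanish. The same holds on $(\xi',1)$. Only the interval $(\xi,\xi')$ contributes to first order, so

$$R'(\xi)=\frac{a(\xi)}r\big(h_+(\xi)^r-h_-(\xi)^r\big).\tag{2.6}$$

DEFINITION 2.1. *A positive critical point with peak $(\xi_*,h_*)$ has* order $m$ *if $\partial_hx_\pm(\xi_*,h_*)\ne0$ and the functions $h_\pm$ given by the implicit function theorem satisfy $D^{(i)}(\xi_*)=0$ for $i<m$ and $D^{(m)}(\xi_*)>0$.*

Such a critical point is isolated. Indeed, a nearby critical point is close to it in $C^1$, hence is positive with a nearby peak, and hence corresponds to a nearby zero of $D$.

## 3 Upper Bounds and Convergence Results

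THEOREM 3.1. *Let $a$ be an analytic weight and $u_*\ne0$ a critical point of $J$. Then there are $\beta>\gamma$ and $C>0$ such that*

$$|J(u)-J(u_*)|\le C\|\nabla J(u)\|^\beta\qquad\text{for all }u\in B\text{ near }u_* .$$

*Proof.* Let $\kappa_*=\kappa(u_*)$. For $\kappa$ near $\kappa_*$, let $(U_\kappa,\Sigma_\kappa)$ solve (2.3) with data $(0,\kappa)$ at $x=-1$, and let $1+Z(\kappa)$ be the zero of $U_\kappa$ near $1$. By Lemma 2.1, $Z$ is analytic and $|U_\kappa(1)|\asymp|Z(\kappa)|$. Put

$$A(\kappa)=J_\Omega(U_\kappa)-\Sigma_\kappa(1)U_\kappa(1).$$

Lemma 2.2 with $e=0$ shows that $\Sigma_\kappa(1)$ is Lipschitz in $\kappa$ and that

$$A(\kappa')-A(\kappa)=\big(\Sigma_\kappa(1)-\Sigma_{\kappa'}(1)\big)U_{\kappa'}(1)+O(|\kappa'-\kappa|^2).$$

Thus $A$ is Lipschitz, $|A'|\le C|Z|$ a.e., and $A(\kappa_*)=J(u_*)$.

Now let $u$ be near $u_*$, and put $\kappa=\kappa(u)$ and $\epsilon=\|\nabla J(u)\|$. Since $u(1)=0$, Lemma 2.2 with $d=0$ gives

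$$|Z(\kappa)|\le C\epsilon^{\gamma'},\qquad|J(u)-A(\kappa)|\le C\epsilon^{\min\{q,2\}}.$$

If $Z\equiv0$, then $A$ is constant and we take $\beta=\min\{q,2\}$. Otherwise $Z$ vanishes at $\kappa_*$ to a finite order $m$, and

$$|J(u)-J(u_*)|\le C\big(|\kappa(u)-\kappa_*|^{m+1}+\|\nabla J(u)\|^{\min\{q,2\}}\big).\tag{3.1}$$

Here $|\kappa-\kappa_*|^{m+1}\le C|Z(\kappa)|^{1+1/m}\le C\epsilon^{\gamma'(1+1/m)}$. It remains to choose $\gamma'<\gamma$ with $\gamma'(1+1/m)>\gamma$. ∎

The assumptions on the run in the next result are contained in the hypotheses and the conclusion of [12, Theorem 3.1].

COROLLARY 3.1. *Let $1<p\le p_0$ and let $a$ be analytic. Let $\mathcal P$ be continuous on $S_{L'}$. Let $\{u_k\}$ be a run with $d(u_k,L)\ge\alpha>0$ that has a subsequence converging to a critical point $u_*$. Then $u_k\to u_*$, and for some $\beta>1$,*

$$0<J(u_k)-J(u_*)\le C\|\nabla J(u_k)\|^\beta .$$

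*Proof.* We use the argument of [1]. We have $t_k\ge\alpha$, and $t_kv_k$ is the projection of $u_k$ onto $L'$. So a subsequence of $\{v_k\}$ converges to some $v_*$ with $\mathcal P(v_*)=u_*\neq0$. The numbers $E_k=J(u_k)-J(u_*)$ decrease strictly to $0$.

Since $\gamma=1$, Theorem 3.1 holds with $\beta>1$. Together with (2.2), it shows that whenever $v_k$ lies in a fixed small ball about $v_*$,

$$\|v_{k+1}-v_k\|\le C(E_k-E_{k+1})E_k^{-1/\beta}\le C'\big(E_k^{1-1/\beta}-E_{k+1}^{1-1/\beta}\big).$$

Starting from a late term of the subsequence and summing, we see that $\{v_k\}$ stays in this ball and is a Cauchy sequence. Hence $u_k\to u_*$, and Theorem 3.1 gives the estimate. ∎

## 4 Highly Degenerate Ground States

In this section $p>2$, so that $1<q<2$, and $m\ge3$ is odd. We perturb a constant weight in a thin layer. After rescaling, the jump $D$ becomes a convolution, which the next lemma allows us to prescribe. For $t=(t_0,\dots,t_{m-1})\in\mathbb R^m$, put

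$$Q_t(\xi)=\xi\Big[(\xi^2-\tfrac14)^m+\sum_{i<m}t_i(\xi^2-\tfrac14)^i\Big].$$

LEMMA 4.1. *There are $\eta>0$ and even functions $\zeta_t\in C_c^\infty(-2,2)$, affine in $t$ and nonnegative for $|t|\le1$, such that $F_t(\xi):=\xi-(\phi_q*\zeta_t)(\xi)$ satisfies*

$$F_t=\eta Q_t\ \text{ on }[-\tfrac34,\tfrac34],\qquad F_0>0\ \text{ on }[\tfrac34,\infty).$$

*Proof.* Let $w(Y)=(1-Y^2)^{(1-q)/2}$ on $(-1,1)$ and $w=0$ elsewhere. A formula of Pólya-Szegő [9] states that the Gegenbauer polynomials $C_n$ of index $1-q/2$ satisfy

$$\int_{-1}^1|\xi-Y|^{q-2}C_n(Y)w(Y)\,dY=\lambda_nC_n(\xi),\qquad|\xi|<1,$$

with constants $\lambda_n>0$. Integrating in $\xi$, we see that $P\mapsto\phi_q*(Pw)|_{[-1,1]}$ maps the even polynomials of degree at most $2m$ bijectively onto the odd polynomials of degree at most $2m+1$. The preimage of $\xi$ is a positive constant.

Let $\psi\ge0$ be an even mollifier supported in $[-\frac18,\frac18]$, and let $\tilde Q_t$ be the odd polynomial with $\tilde Q_t*\psi=Q_t$. If $\psi$ is sufficiently concentrated, then $\tilde Q_0$ and $\tilde Q_0'$ are positive on $[\frac58,1]$. Define $P_t$ by

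$$\tilde F_t(\xi):=\xi-\big(\phi_q*(P_tw)\big)(\xi)=\eta\tilde Q_t(\xi),\qquad|\xi|\le1 .$$

Take $\eta$ so small that $P_t>0$ on $[-1,1]$ for $|t|\le1$.

The function $\tilde F_0'=1-(q-1)|\cdot|^{q-2}*(P_0w)$ is increasing on $(1,\infty)$. By Fatou's lemma it is at least $\eta\tilde Q_0'(1)>0$ there. Hence $\tilde F_0>0$ on $[\frac58,\infty)$. Take $\zeta_t=(P_tw)*\psi$, so that $F_t=\tilde F_t*\psi$. ∎

THEOREM 4.1. *Let $p>2$, let $m\ge3$ be odd, and let $\lambda,\theta\in(0,1)$. There is an even polynomial weight with the following properties.*

*(a) There are exactly two positive ground states, $u^+$ and $u^-(x)=u^+(-x)$, and $u^+$ has order $m$.*

*(b) With $v^\pm=u^\pm/\|u^\pm\|$, there are $\tau>0$ and an integer $j\ge1$ such that $G=2^j\lambda^{-1}(v^+-\tau v^-)$ satisfies*

$$\theta<d(G,\mathbb Rv^+)\le\|G\|<1 .$$

*Proof.* **(1) A family of weights.** Consider the system

$$\frac{du}{dy}=b(y)\phi_q(\sigma),\qquad\frac{d\sigma}{dy}=-\phi_r(u).\tag{4.1}$$

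When $b=1$, scaling shows that the solution with peak $(y_0,h)$ has adjacent zeros $y_0\pm Th^{-\nu}$, where $\nu=r/p-1$ and $T>0$ is a constant. For $|t|\le1$ and small $\varepsilon>0$, put

$$c_0=\frac1{\nu T},\qquad b(y)=1+2c_0\varepsilon^{1-q}\zeta_t(y/\varepsilon),\qquad\Gamma=\int_0^Tb .$$

The substitution $x=\Gamma^{-1}\int_0^yb$, $\Sigma=\Gamma^{p-1}\sigma$ turns (4.1) on $(-T,T)$ into (2.3) on $\Omega$. The resulting weight $a_{\varepsilon,t}=\Gamma^p/b$ is even, and is smooth and positive on $\mathbb R$.

Since $\int(b-1)=O(\varepsilon^{2-q})$, these weights tend to the constant $T^p$ in $L^1(\Omega)$, uniformly in $t$. By (C), the peak $(y_0,h)$ of any positive ground state tends to $(0,1)$.

Compare such a ground state with the solution $U$ for $b=1$ that has the same peak. On the support of $b-1$ we have $|\sigma|\le C(|y_0|+\varepsilon)$. Lemma 2.2(a), with $e=0$, $d=0$ and $g=(b-1)\phi_q(\sigma)$, gives

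$$|y_0|+|h-1|\le C\big(|U(T)|+|U(-T)|\big)\le C\varepsilon^{2-q}(|y_0|+\varepsilon)^{q-1}.$$

As $q-1<1$, there is $K\ge1$, independent of $\varepsilon$ and $t$, such that

$$|y_0|+|h-1|\le K\varepsilon.\tag{4.2}$$

**(2) The rescaled jump.** Consider the solution of (4.1) with peak $(\varepsilon\xi,h)$, where $|\xi|\le K$ and $h$ is near $1$. To the right of the peak, the variables $Y=y/\varepsilon$ and $S=-\sigma/\varepsilon$ give

$$\frac{dY}{dS}=u^{1-r},\qquad\frac{du}{dS}=-\big(\varepsilon_2+2c_0\varepsilon_1\zeta_t(Y)\big)S^{q-1}u^{1-r},$$

with $(\varepsilon_1,\varepsilon_2)=(\varepsilon,\varepsilon^q)$. We treat $\varepsilon_1,\varepsilon_2$ as independent small parameters.

Integrate from $(Y,u)=(\xi,h)$ at $S=0$ to $S=K+3$, where $Y>2$. Then integrate back to $S=0$ with $\varepsilon_1$ replaced by $0$. The result $(\hat\xi,\hat h)$ is smooth in $(\xi,h,t,\varepsilon_1,\varepsilon_2)$ and equals $(\xi,h)$ when $\varepsilon_1=0$. Thus $\hat h=h-\varepsilon_1N$ with $N$ smooth, and

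$$N=2c_0\int_0^\infty S^{q-1}\zeta_t(\xi+S)\,dS\qquad\text{at }(h,\varepsilon_1,\varepsilon_2)=(1,0,0).$$

For $S\ge K+3$, our solution coincides with the solution for $b=1$ that has peak $(\varepsilon\hat\xi,\hat h)$. Its right zero is therefore $y_+=\varepsilon_1\hat\xi+T\hat h^{-\nu}$.

Write $h=1+\varepsilon_1H$. Then $(y_+-T)/\varepsilon_1$ extends smoothly to $\varepsilon_1=\varepsilon_2=0$, where it equals $\xi-(H-N)/c_0$. Hence, in a large fixed range of $H$ and for small $\varepsilon_1,\varepsilon_2$, the equation $y_+=T$ has a unique solution $H_+(\xi)$. This solution is nondegenerate and smooth in all variables.

By symmetry, the left zero equals $-T$ exactly when $H=H_+(-\xi)$. The jump divided by $\varepsilon$ is thus the odd function

$$\hat D(\xi)=H_+(\xi)-H_+(-\xi),\qquad\text{with }\hat D=2c_0F_t\text{ at }\varepsilon_1=\varepsilon_2=0 .$$

Consider the $m$ equations $\partial_\xi^i\hat D(\frac12)=0$, $0\le i<m$. At $\varepsilon_1=\varepsilon_2=0$ they have the solution $t=0$, and their Jacobian in $t$ is triangular and invertible. They therefore have a continuous solution $t(\varepsilon)\to0$.

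For this choice of $t$, the quotient $\hat D/Q_0$ is smooth. It converges uniformly on $[-K,K]$ to the positive function $2c_0F_0/Q_0$. By (4.2), a positive ground state must then have $\xi\in\{0,\pm\frac12\}$. Since $\hat D<0$ on $(0,\frac12)$, formula (2.6) shows that $\xi=0$ has larger energy than $\xi=\pm\frac12$. This proves (a) for $a_{\varepsilon,t(\varepsilon)}$, with $u^+$ corresponding to $\xi=\frac12$.

**(3) Choice of $\varepsilon$.** By (C), $v^\pm$ depend continuously on $\varepsilon$, and $\|v^+-v^-\|\to0$ as $\varepsilon\to0$. Let $\tau^{-1}v^+$ be the point of $\mathbb Rv^+$ nearest to $v^-$. Then $\tau$ is continuous in $\varepsilon$ and tends to $1$. The quantity

$$\|v^+-\tau v^-\|=d(v^+-\tau v^-,\mathbb Rv^+)$$

is positive, is continuous in $\varepsilon$, and tends to $0$. For suitable $\varepsilon$ and $j\ge1$ it lies in $(\theta\lambda2^{-j},\lambda2^{-j})$. Fix these $\varepsilon,j,\tau$. Then (b) holds.

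**(4) A polynomial weight.** Let $t^0=t(\varepsilon)$, and let $\xi_t$ be the $x$-coordinate of the point $y=\varepsilon/2$. For the weight $a_{\varepsilon,t}$, put $\Phi(t)=(D^{(i)}(\xi_t))_{i<m}$. This vector is $(\partial_\xi^i\hat D(\frac12))_{i<m}$ multiplied by an invertible triangular matrix, so $t^0$ is a nondegenerate zero of $\Phi$.

Replace $a_{\varepsilon,t}$ by its $n$-th Bernstein polynomial on $[-2,2]$. These polynomials are even and positive on $[-2,2]$. They converge with all derivatives, uniformly for $t$ near $t^0$. By Lemma 2.1, the corresponding continuous maps $\Phi_n$ converge uniformly to $\Phi$ near $t^0$. By degree theory they have zeros $t^n\to t^0$.

For the resulting polynomial weights and large $n$, we have $D^{(m)}>0$ on a fixed neighborhood of $\xi_{t^0}$. So $\xi_{t^n}$ is the only zero of $D$ there, and it gives a critical point of order $m$. By (C), every positive ground state is this critical point or its reflection. Thus (a) holds, and the strict inequalities in (b) persist. ∎

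## 5 Lower Bounds for $p>p_0$

Throughout this section $p>p_0$, so that $\gamma=q^2/(q+1)<1$. Fix any $\beta\in(\gamma,1)$ and $\lambda,\theta\in(0,1)$. Choose $M$ and an odd integer $m\ge3$ with

$$\max\Big\{p,\frac\beta{\beta-\gamma}\Big\}<M<m+1 .\tag{5.1}$$

We can then choose $\omega$ with $(m+1)/\beta<\omega<m/\gamma$. Let $a$ be the polynomial weight of Theorem 4.1, let $\xi_*$ be the maximum point of $u^+$, and take $L=\{0\}$.

LEMMA 5.1. *Let $\ell(\varphi)=\int e_0\varphi'$, where $e_0\in C_c^\infty(\Omega\setminus\{\xi_*\})$, and suppose that $\ell(u^+)=0$. Then there are $c_1>0$ and points $u(z)\in\mathcal N$ such that, as $z\downarrow0$,*

$$u(z)\to u^+,\qquad J(u(z))-c=(c_1+o(1))z^{m+1},\qquad\nabla J(u(z))=z^\omega\ell+o(z^\omega).$$

*Proof.* Put $\xi=\xi_*+z$, $\mu=z^\omega$ and $\delta=z^{m/q}$. Consider the forced system

$$W'=\phi_q(\Sigma+\mu e_0),\qquad\Sigma'=-a\phi_r(W).$$

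Neither $u^+$ nor its derivative vanishes on the support of $e_0$. So, for peaks near that of $u^+$, the zeros $x_\pm$ depend smoothly on $(\xi,h,\mu)$. The implicit function theorem gives a solution on each side of $\xi$ with

$$W(\pm1)=0,\qquad\Sigma(\xi)=0,\qquad W(\xi\pm)=h_\pm(\xi)+O(\mu).$$

Its jump is $O(z^m)=O(\delta^q)$. By Lemma 2.2(b) and (2.6), the sum of its energies on the two sides is

$$R(\xi)+O(\mu^q)=c+(c_1+o(1))z^{m+1},\qquad c_1>0 .$$

We remove the jump on $I=(\xi-\delta,\xi)$ by setting

$$\tilde u(x)=W(x)+\big(W(\xi+)-W(\xi-)\big)\frac{x-\xi+\delta}\delta\,\mathbf 1_I(x).$$

Then $\tilde u\in B$ and $\tilde u\to u^+$. On $I$ we have $e_0=0$ and

$$|\Sigma|\le C\delta,\qquad|W'|+|\tilde u'|\le C\delta^{q-1},\qquad|\tilde u-W|\le C\delta^q .$$

The energy therefore changes by $O(\delta^{q+1})=o(z^{m+1})$. Since $\Sigma$ is continuous at $\xi$, integration by parts gives

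$$\langle\nabla J(\tilde u),\varphi\rangle=\mu\ell(\varphi)+\int_I(\phi_p(\tilde u')-\Sigma)\varphi'-\int_Ia\big(\phi_r(\tilde u)-\phi_r(W)\big)\varphi .$$

The last two functionals have norm $O(\delta^{1+1/q})=O(z^{m/\gamma})=o(\mu)$.

As $\ell(\tilde u)\to0$, we get $\|\tilde u\|^p-\int a|\tilde u|^r=\langle\nabla J(\tilde u),\tilde u\rangle=o(\mu)$. So the positive multiple $u(z)$ of $\tilde u$ that lies in $\mathcal N$ is $(1+o(\mu))\tilde u$. Passing to this multiple changes $J$ and $\nabla J$ by $o(\mu)$. ∎

**Case 1: The stepsize rule (2.1).**

THEOREM 5.1. *For the above weight there is a run such that $u_k\to u^+$ along even $k$, $u_k\to u^-$ along odd $k$, and*

$$\frac{J(u_k)-c}{\|\nabla J(u_k)\|^{\beta}}\to\infty .$$

*The directions $G_k$ can be taken as the values of one locally Lipschitz pseudo-gradient flow on $\{\nabla J\neq0\}$.*

*Proof.* Let $G,\tau,j$ be as in Theorem 4.1(b), and put $s=\lambda2^{-j}$. By the Hahn–Banach theorem there is $\ell\in B^*$ with $\ell(u^+)=0$ and $\ell(G)>\theta\|\ell\|$. The functionals $\int e_0\varphi'$ with $e_0\in C_c^\infty(\Omega\setminus\{\xi_*\})$ form a dense subspace of $B^*$. Those vanishing at $u^+$ are then dense in the annihilator of $u^+$, so we may take $\ell$ as in Lemma 5.1.

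For a large integer $k_0$, put $z_k=2^{-k_0-k}$. Let $u_k$ be $u(z_k)$ for even $k$ and the reflection of $u(z_k)$ for odd $k$. Put

$$v_k=\frac{u_k}{\|u_k\|},\qquad G_k=\frac{v_k-\tau v_{k+1}}s .$$

Then $u_k=\mathcal P(v_k)$ and $v_k(s)=v_{k+1}$. We check Steps 2 and 3 for even $k$. The odd case follows by reflection.

As $k+k_0\to\infty$, we have $G_k\to G$ and $z_k^{-\omega}\nabla J(u_k)\to\ell$. Hence, if $k_0$ is large, $G_k$ satisfies both inequalities of Step 2 strictly.

Next, $J(u_k)-J(u_{k+1})\asymp z_k^{m+1}$, whereas $t_k\|\nabla J(u_k)\|=O(z_k^\omega)=o(z_k^{m+1})$. So the stepsize $s$ satisfies (2.1).

A larger trial stepsize has the form $2^is$ with $1\le i\le j$. The point $v_k(2^is)$ converges to the normalization of

$$(1-2^i)v^++2^i\tau v^- .$$

This vector is a multiple of neither $v^+$ nor $v^-$, so $J(\mathcal P(v_k(2^is)))$ has a limit greater than $c$. Since $J(u_k)\to c$, all these stepsizes are rejected when $k_0$ is large. Thus $s_k=s$, and $\{u_k\}$ is a run. The stated limit follows from $\omega\beta>m+1$.

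Finally, the points $u_k$ accumulate only at critical points. Choose disjoint shrinking balls about them on which $G_k$ remains a pseudo-gradient. With Lipschitz cutoff functions, interpolate in these balls between $G_k$ and any locally Lipschitz pseudo-gradient flow. The conditions in Step 2 are convex, so the result is again such a flow. ∎

**Case 2: Short steps and arbitrary directions.**

The run in Theorem 5.1 uses specially chosen directions and steps that do not tend to zero. We now show that the lower bound survives when the steps are shortened, whatever directions are used. Consider sequences in $\mathcal N$ that satisfy, for some $\Lambda\geq 1$,

$$\|\nabla J(u_k)\|\,\|u_{k+1}-u_k\|\le\Lambda\big(J(u_k)-J(u_{k+1})\big),\tag{5.2}$$

$$\|u_{k+1}-u_k\|\le\Lambda\|\nabla J(u_k)\|^{q-1},\qquad\liminf_{k\to\infty}\|\nabla J(u_k)\|=0 .\tag{5.3}$$

These conditions hold for every choice of PPGs if $J(u_1)\le c+1$ and $\lambda$ in Step 3 is replaced by $\lambda\min\{1,\|\nabla J(u_k)\|^\varsigma\}$ with $\varsigma\ge q-1$. Here $\varsigma=1$ corresponds to the scaling used in Hilbert spaces, and $\varsigma=q-1$ to that of the direction $\Delta_p^{-1}\nabla J(u_k)$.

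Indeed, $\mathcal P$ is Lipschitz on sublevel sets of $J\circ\mathcal P$. So (2.2) gives (5.2), and the first part of (5.3) is immediate. Moreover, uniformly in $k$ and for small $s$,

$$J(\mathcal P(v_k(s)))-J(u_k)\le-\theta t_ks\|\nabla J(u_k)\|+Cs^2 .$$

If the gradients were bounded away from zero, the stepsizes would be too, and (2.1) would contradict $J(u_k)\ge c$.

LEMMA 5.2. *Let $\kappa_*=\kappa(u^+)$. For $u,w\in B$ near $u^+$,*

$$J(u)-c\le C\big(|\kappa(u)-\kappa_*|^{m+1}+\|\nabla J(u)\|^q\big),\tag{5.4}$$

$$|\kappa(u)-\kappa(w)|^{q+1}\le C\big(\|u-w\|^p+\|\nabla J(u)\|^q+\|\nabla J(w)\|^q\big).\tag{5.5}$$

*Proof.* We use the notation of the proof of Theorem 3.1. By Lemma 2.1, the curve of data $(-1,\kappa)$ corresponds diffeomorphically to the curve of peaks $(\xi,h_-(\xi))$. So $\kappa\mapsto\xi$ is a local diffeomorphism. Also

$$|Z|=|x_+(\xi,h_-)-x_+(\xi,h_+)|\asymp|D(\xi)| .$$

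Thus $Z$ vanishes to order $m$, and (5.4) follows from (3.1).

Let $U_\kappa$ and $U_{\kappa'}$ have maximum points $\xi<\xi'$. On $(\xi,\xi')$ we have $U'_{\kappa'}\ge0$ and $U'_\kappa\le-C^{-1}(x-\xi)^{q-1}$. Therefore

$$|\kappa-\kappa'|^{q+1}\le C\|U_\kappa'-U_{\kappa'}'\|_{L^p}^p .$$

Lemma 2.2(c) gives $\|u'-U'_{\kappa(u)}\|_{L^p}^p\le C\|\nabla J(u)\|^q$, and likewise for $w$. This proves (5.5). ∎

THEOREM 5.2. *For the above weight and each $\Lambda\ge1$, there is a relatively open set $\mathcal O\subset\mathcal N$ with $u^+\in\bar{\mathcal O}$ and the following property. Every sequence in $\mathcal N$ that starts in $\mathcal O$ and satisfies (5.2) and (5.3) converges to $u^+$, and*

$$J(u_k)-c>\|\nabla J(u_k)\|^\beta\qquad\text{for infinitely many }k .$$

*Proof.* For a small $\delta>0$, let

$$\mathcal O=\{u\in\mathcal N:\ \|u-u^+\|<\delta,\ \ J(u)-c<|\kappa(u)-\kappa_*|^M\}.$$

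The points $u(z)$ of Lemma 5.1 satisfy $\|\nabla J\|^q=o(J-c)$. By (5.4) and $M<m+1$, they lie in $\mathcal O$ for small $z$. Hence $u^+\in\bar{\mathcal O}$.

Write

$$E_k=J(u_k)-c,\quad g_k=\|\nabla J(u_k)\|,\quad l_k=\|u_{k+1}-u_k\|,\quad\rho_k=|\kappa(u_k)-\kappa_*| .$$

Conditions (5.2) and (5.3) imply

$$l_k\le\Lambda(E_k-E_{k+1})^{1/p}.\tag{5.6}$$

**(1) Convergence.** Fix a closed ball of radius $2\delta_0$ about $u^+$ in which Lemma 5.2 holds and which contains no other critical point. By (C), $J-c$ has a positive lower bound on $\mathcal N\cap\{\delta_0\le\|u-u^+\|\le2\delta_0\}$.

For small $\delta$, the number $E_1$ is below this bound and below $1$, and $l_k<\delta_0$ for all $k$. So the sequence stays in the ball. By the PS condition a subsequence tends to $u^+$. Then $E_k\to0$, and $u_k\to u^+$ by (C).

**(2) The inequality $E_k<\rho_k^M$ holds for infinitely many $k$.** It holds for $k=1$. Suppose that it holds for some $k$ with $\rho_k\le\rho_1\le C\delta$. Since $\kappa$ is Lipschitz and $M>p$, inequality (5.6) gives, for small $\delta$,

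$$|\rho_{i+1}-\rho_i|\le Cl_i\le C\rho_k^{M/p}\le\rho_k/8\qquad(i\ge k).$$

As $\rho_i\to0$, the steps $i>k$ with $\rho_k/4\le\rho_i\le\rho_k/2$ have total length at least $\rho_k/C$. By (5.2), $\sum_{i\ge k}g_il_i\le\Lambda E_k$, so one of these steps has $g_i\le C\rho_k^{M-1}$. For this $i$, (5.4) yields

$$E_i\le C\big(\rho_i^{m+1}+\rho_i^{(M-1)q}\big)<\rho_i^M ,$$

because both exponents exceed $M$ by (5.1) and $\delta$ is small. The claim follows by induction.

In particular, the sequence never reaches $u^+$, where it would remain by (5.3). Thus $E_k>0$ for all $k$.

**(3) The lower bound.** Suppose that $g_k\ge E_k^{1/\beta}$ for all $k\ge k_0$. Fix $k_1\ge k_0$ and divide the subsequent steps into blocks. Let $k_{n+1}$ be the least $k>k_n$ such that

$$E_{k_n}-E_k\ge\min_{k_n\le i<k}g_i^q .$$

This index exists because $E_{k_n}>0$, $E_k\to0$ and $g_k\to0$. Put $d_n=E_{k_n}-E_{k_{n+1}}$, and choose $i_n\in[k_n,k_{n+1})$ with $g_{i_n}^q\le d_n$.

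The last step of block $n$ has length at most $\Lambda d_n^{1/p}$ by (5.6). Let $d'\le d_n$ be the total decrease of $J$ in its other steps. By the minimality of $k_{n+1}$, these steps have $g_i^q>d'$. By (5.2), their total length is at most $\Lambda(d')^{1-1/q}\le\Lambda d_n^{1/p}$. So the whole block has length at most $2\Lambda d_n^{1/p}$.

Apply (5.5) to $u_{i_n}$ and $u_{i_{n+1}}$, and the Lipschitz bound for $\kappa$ to $u_{k_1}$ and $u_{i_1}$. Since $\kappa(u_{i_n})\to\kappa_*$, summation gives

$$\rho_{k_1}\le Cd_1^{1/p}+C\sum_{n\geq1}d_n^{1/(q+1)} .\tag{5.7}$$

Either $d_n\ge E_{k_n}/2$, or $E_{i_n}\ge E_{k_n}/2$ and $d_n\ge g_{i_n}^q\ge E_{i_n}^{q/\beta}$. In both cases $d_n\ge(E_{k_n}/2)^{q/\beta}$. Since $\gamma=q^2/(q+1)$, we obtain

$$d_n^{1/(q+1)}=d_n\,d_n^{-q/(q+1)}\le Cd_nE_{k_n}^{-\gamma/\beta}\le C\int_{E_{k_{n+1}}}^{E_{k_n}}s^{-\gamma/\beta}\,ds .$$

As $\gamma<\beta$ and $k_1$ is arbitrary, (5.7) gives

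$$\rho_k\le C\big(E_k^{1/p}+E_k^{1-\gamma/\beta}\big)\qquad\text{for all }k\ge k_0 .$$

By (5.1), both exponents exceed $1/M$. Hence $\rho_k=o(E_k^{1/M})$, which contradicts (2). ∎

REMARK 5.1.

(1) Since $\beta\in(\gamma,1)$ was arbitrary, Theorems 3.1 and 5.1 show that $\gamma=p^2/((p-1)(2p-1))$ is the best exponent valid for all analytic weights when $p>p_0$. It tends to $\frac12$ as $p\to\infty$. At $u^+$, no Łojasiewicz–Simon inequality holds in the norm of $B^*$.

(2) The run in Theorem 5.1 satisfies the hypotheses of Theorems 3.1 and 3.2 in [12], including the Lipschitz condition, with $U$ there taken as the union of small neighborhoods of $v^+$ and $v^-$. The limiting critical set then consists of two isolated points. Thus the point-to-set convergence in [12] cannot be improved to convergence to a point, and the Hilbert space result of [8, 13] does not extend to this algorithm. With Corollary 3.1, we conclude that for $L=\{0\}$ all runs converge for all analytic weights if and only if $p\le p_0$.

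(3) The nonconvergent run also occurs on annuli in $\mathbb R^n$, $n\geq2$, when $r$ is subcritical. The substitution $dx=\mathrm{const}\cdot|X|^{(1-n)/(p-1)}d|X|$ identifies the radial problem, for a suitable positive analytic weight, with ours up to constant factors. By averaging over rotations, the norm of a rotation invariant functional is attained on radial functions. So the run remains a run in the full space. Its two cluster points are radial solutions, which we do not claim to be ground states there. We have proved the upper bound only in one dimension.
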